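# Convergence of SMACOF to the Global Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *index* of a dissimilarity matrix $\Delta$ is the number of positive eigenvalues of $-J\Delta J$, where $J$ is the centering matrix and the dissimilarities are not squared. We show that for index $r$ the minimum of stress over all dimensionalities is attained in at most $r$ dimensions. In any $p\ge 66(r+1)$ dimensions this global minimizer is the only local minimizer, however many points there are and however poor the fit is. Except for data on finitely many hyperplanes, ordinary SMACOF in $p$ dimensions converges to it from almost every start. The results apply to powers between two and four of Euclidean distances, and to symmetrized Kullback–Leibler divergences in exponential families.

## 1 Introduction

Least squares multidimensional scaling looks for points $x_1,\dots,x_n$ in $\mathbb R^p$, the rows of a *configuration* $X$, that minimize the *stress* of Kruskal (1964),
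$$\sigma(X)=\frac12\sum_{i<j}\bigl(\delta_{ij}-d_{ij}(X)\bigr)^2,\qquad d_{ij}(X)=|x_i-x_j|.\tag{1}$$
We call this pMDS. Throughout, $n\ge3$, all weights are one, and $\Delta=\{\delta_{ij}\}$ is symmetric, with zero diagonal and positive off-diagonal elements.

The problem is NP-hard already for $p=1$ (Cayton and Dasgupta (2006)), and stress can have non-global local minima (Trosset and Mathar (1997)). The convergence theory of the SMACOF algorithm in De Leeuw (1977, 1988, 2024a) is therefore about stationary points. One example in De Leeuw (2024a) does much better than this theory promises. When the color dissimilarities of Ekman (1954) are cubed, the planar SMACOF solution has positive stress, and yet no configuration in any number of dimensions improves on it. That is verified after the solution has been computed. We give a condition on the data which guarantees such behavior in advance.

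Let $e$ be the vector of ones and $J=I-ee'/n$. The *index* $r$ of $\Delta$ is the number of positive eigenvalues of $-J\Delta J$. Equivalently, it is the largest dimension of a space of centered vectors on which $g'\Delta g$ is negative definite. Taking $g=e_i-e_j$ shows that $r\ge1$. Unlike classical scaling, we do not square the dissimilarities. Cubes of distances in the plane, for instance, have index at most two for every $n$.

Two configurations, possibly of different dimensionalities, are *congruent* if they have the same distances.

**Theorem 1.** Suppose $\Delta$ has index $r$.

1. A configuration $X_\star$ of rank at most $r$ minimizes stress over all dimensionalities. It is unique up to congruence.
2. If $p\ge66(r+1)$, every local minimizer of pMDS is congruent to $X_\star$. So is every stationary point with distinct rows and a positive semi-definite Hessian.

Call $\Delta$ *tie-free* if $2\delta_{ij}\ne\sum_{l\ne i,j}(\pm\delta_{il}\pm\delta_{jl})$ for all $i\ne j$ and all choices of signs.

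**Theorem 2.** Suppose $\Delta$ has index $r$ and $p\ge66(r+1)$. For Lebesgue-almost every start in $\mathbb R^{n\times p}$ the following hold.

1. The SMACOF configurations converge, without any rotation.
2. The limit is either congruent to $X_\star$, or it is collinear and has two coinciding points. The second case cannot occur if $\Delta$ is tie-free.
3. If the limit is congruent to $X_\star$ and has rank $r$, convergence is at least linear.

For stress, the only dimensionality known to exclude non-global local minima is, as far as we know, $p\ge n-1$. This is the full-dimensional scaling of De Leeuw (1993, 2024b), which is convex in $XX'$. The rank of its solution is called the *Gower rank* (De Leeuw (2016)), so the first part of Theorem 1 bounds the Gower rank by the index.

More is known for the polynomial loss function that fits squared distances, provided the data are exact distances in $\mathbb R^q$. Criscitiello, McRae, Rebjock, and Boumal (2026) excluded non-global minima in a dimension growing with $n$, Criscitiello (2026) in dimension $2q+2$, and Yan and Zhao (2026) in dimension $q+1$. Those results use a residual that is linear in $XX'$ and vanishes at the solution. We have neither property.

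## 2 Notation

Configurations are centered unless stated otherwise. We call $X$ *regular* if its rows are distinct, and then write
$$s_{ij}=\delta_{ij}/d_{ij},\qquad u_{ij}=(x_i-x_j)/d_{ij}.$$
As in De Leeuw (1977), let $A_{ij}=(e_i-e_j)(e_i-e_j)'$, $V=nI-ee'$, and $B(X)=\sum_{i<j}s_{ij}A_{ij}$. SMACOF iterates the *Guttman transform* $\Gamma(X)=V^+B(X)X$, whose row $i$ is $\frac1n\sum_{j\ne i}\delta_{ij}u_{ij}$.

At a regular $X$ the gradient of stress is $(V-B(X))X$, and the Hessian is the quadratic form
$$\mathcal D^2\sigma(X)[Z]=\operatorname{tr}Z'(V-B(X))Z+\sum_{i<j}s_{ij}\langle u_{ij},z_i-z_j\rangle^2.\tag{2}$$
We call $X$ *stable* if it is regular, $\Gamma(X)=X$, and (2) is non-negative for all $Z$. De Leeuw (1984) proved that local minimizers are regular when the dissimilarities are positive. They are therefore stable.

We use three standard facts.

1. **(Schur)** The elementwise product $A\circ C$ of positive semi-definite matrices is positive semi-definite. This remains true if $C$ is a block matrix and $A\circ C$ has blocks $a_{ij}C_{ij}$.
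2. **(Schoenberg (1937))** On any finite set in Euclidean space there is a vector-valued map $\psi$ with $|\psi(x)-\psi(y)|^2=|x-y|$. For distinct points, $\sum_{i,j}d_{ij}g_ig_j<0$ for every centered $g\neq0$.
3. If $L$ is symmetric and $Lg=0$, then for any vectors $f_1,\dots,f_n$, by expanding the square,
$$\sum_{i,j}L_{ij}\langle f_i,f_j\rangle g_ig_j=-\frac12\sum_{i,j}L_{ij}|f_i-f_j|^2g_ig_j.\tag{3}$$

## 3 The Global Minimum

The first two parts of the next result are known from full-dimensional scaling (De Leeuw (2024b)). The third brings in the index.

**Proposition 3.** Suppose $X\in\mathbb R^{n\times p}$ is stable and has rank less than $p$.

1. $V-B(X)$ is positive semi-definite.
2. $\sigma(Z)\ge\sigma(X)$ for every $Z$ of any dimensionality, with equality only if $Z$ is congruent to $X$.
3. The centered null vectors of $V-B(X)$ form a space of dimension at most $r$. In particular $X$ has rank at most $r$.

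**Proof.** For part 1 take $Z=gv'$ in (2), with $v$ a unit vector such that $Xv=0$.

Stationarity gives $\sum_{i<j}d_{ij}^2=\sum_{i<j}\delta_{ij}d_{ij}$, and therefore
$$\sigma(Z)-\sigma(X)=\frac12\operatorname{tr}Z'(V-B(X))Z+\frac12\sum_{i<j}s_{ij}\bigl(d_{ij}(Z)-d_{ij}\bigr)^2.$$
This proves part 2.

The matrix $L=V-B(X)$ has off-diagonal elements $s_{ij}-1$, so $L_{ij}d_{ij}=\delta_{ij}-d_{ij}$ for all $i,j$. Let $g\ne0$ be a centered null vector, and use (3) with $f_i=\psi(x_i)$. The left side is non-negative by Schur's theorem. Hence
$$g'\Delta g\le\sum_{i,j}d_{ij}g_ig_j<0,$$
which proves part 3. ∎

A global minimizer for $p=n$ exists, is stable, and has rank less than $n$. This proves the first part of Theorem 1.

## 4 Local Minima

The second part of Theorem 1 follows from Proposition 3 and the following bound.

**Proposition 4.** Every stable configuration has rank less than $66(r+1)$.

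The proof estimates a weighted trace of $K=nI-B(X)$ in two ways. Many dimensions force it to be small (Lemma 5), while a small index forces it to be large (Lemma 6).

### 4.1 Splitting the Coordinates

Stability is preserved if we restrict to the span of the points, so suppose $X$ has rank $p$. Put $k=p-r$. If $k\le100$ there is nothing to prove, so suppose $k\ge101$.

The matrix $X'\Delta X$ has at most $r$ negative eigenvalues. Rotate so that it is diagonal, with its last $k$ diagonal elements non-negative. Write $x_i=(a_i,\xi_i)$ with $\xi_i\in\mathbb R^k$, and let
$$\rho_i=|\xi_i|,\qquad g_{ij}=\langle\xi_i,\xi_j\rangle.$$
We have $K_{ij}=s_{ij}$ for $i\neq j$, and
$$\sum_jK_{ij}\xi_j=0,\qquad \sum_{i,j}\delta_{ij}g_{ij}\ge0.\tag{4}$$

For the rest of Section 4, indices run only over the points with $\rho_i>0$. There are at least two of these, and (4) is unaffected.

We perturb only these points, and only by vectors $z_i$ in the last $k$ coordinates with $z_i\perp\xi_i$. Then $\langle x_i-x_j,z_i-z_j\rangle=-\langle\xi_i,z_j\rangle-\langle\xi_j,z_i\rangle$, and pairs involving an omitted point contribute nothing to the last sum in (2). Since $K\succeq V-B(X)$, stability gives
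$$\sum_{i,j}K_{ij}\langle z_i,z_j\rangle+\frac12\sum_{i\ne j}\frac{s_{ij}}{d_{ij}^2}\bigl(\langle\xi_i,z_j\rangle+\langle\xi_j,z_i\rangle\bigr)^2\ge0.\tag{5}$$

Define
$$c_{ij}=\sqrt{|a_i-a_j|^2+\rho_i^2+\rho_j^2},\qquad t_{ij}=\frac{2g_{ij}}{c_{ij}^2},\qquad\omega_{ij}=\rho_i^2\rho_j^2-g_{ij}^2,$$
and
$$E=\sum_{i\ne j}\delta_{ij}\frac{\rho_i^2\rho_j^2}{c_{ij}^2}>0.$$
Then $d_{ij}=c_{ij}\sqrt{1-t_{ij}}$ and $2\rho_i\rho_j\le c_{ij}^2$. The cosines $\gamma_{ij}=g_{ij}/(\rho_i\rho_j)$ satisfy $|t_{ij}|\le|\gamma_{ij}|$. Thus $1-\gamma_{ij}^2\le2(1-t_{ij})$, or
$$\frac{\omega_{ij}}{d_{ij}^2}\le\frac{2\rho_i^2\rho_j^2}{c_{ij}^2}\qquad(i\ne j).\tag{6}$$

### 4.2 The Upper Bound

**Lemma 5.** There are subspaces $\mathcal V_i\subset\mathbb R^k$ of dimension at least $\frac34(k-1)$, and numbers $\tau_i\ge0$, such that
$$\sum_{i\ne j}\Bigl(1+\frac{t_{ij}}2\Bigr)\frac{\delta_{ij}}{c_{ij}}\langle z_i,z_j\rangle+\sum_i\tau_i|z_i|^2\ge0\quad\text{whenever }z_i\in\mathcal V_i,\tag{7}$$
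and
$$\sum_i\tau_i\rho_i^3\le\frac{22E}{k-1}.$$

Summing a Hessian over a family of tangent directions is a familiar device in low-rank semi-definite programming (Bandeira, Boumal, and Voroninski (2016)). Our directions are infinitesimal rotations, with an angle that depends on the point.

**Proof.** *Step 1: rotations.* Let $\bar x_i=(a_i,-\xi_i)$ and $\bar d_{ij}=|x_i-\bar x_j|=c_{ij}\sqrt{1+t_{ij}}$. Apply Schoenberg's map to all $x_i$ and $\bar x_i$, and put $f_i=\frac12(\psi(x_i)+\psi(\bar x_i))$. Then
$$\nu_{ij}:=|f_i-f_j|^2=d_{ij}+\frac{\bar d_{ij}-d_{ij}}2-\frac{\rho_i+\rho_j}2,\tag{8}$$
and $\nu_{ij}\le d_{ij}$ by the triangle inequality.

In (5) take $z_i=f_{il}A\xi_i$, where $f_{il}$ is coordinate $l$ of $f_i$ and $A=e_\alpha e_\beta'-e_\beta e_\alpha'$. Sum over $l$ and over $1\le\alpha<\beta\le k$. We have
$$\sum_A\langle A\xi_i,A\xi_j\rangle=(k-1)g_{ij},\qquad\sum_A\langle\xi_i,A\xi_j\rangle^2=\omega_{ij}.$$
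Therefore (3) and (6) give
$$(k-1)\sum_{i,j}K_{ij}\nu_{ij}g_{ij}\le\sum_{i\ne j}s_{ij}\nu_{ij}\frac{\omega_{ij}}{d_{ij}^2}\le2E.$$

Substitute (8) on the left. By (4), its first term contributes a non-negative amount and its last term contributes zero. Its middle term equals $2g_{ij}/(d_{ij}+\bar d_{ij})$, which is $\rho_i$ when $i=j$. Since $d_{ij}+\bar d_{ij}\le2c_{ij}$, we obtain
$$\sum_iK_{ii}\rho_i^3+\sum_{i\ne j}s_{ij}\frac{g_{ij}^2}{c_{ij}}\le\frac{2E}{k-1}.\tag{9}$$

*Step 2: replacing $d$ by $c$.* For $i\ne j$ let
$$b_{ij}=s_{ij}-\Bigl(1+\frac{t_{ij}}2\Bigr)\frac{\delta_{ij}}{c_{ij}}=s_{ij}\Bigl(1-\Bigl(1+\frac{t_{ij}}2\Bigr)\sqrt{1-t_{ij}}\Bigr).$$
For $|t|\le1$ the number $(1+t/2)^2(1-t)=1-t^2(3+t)/4$ lies in $[1-t^2,1]$, and so does its square root. Hence $0\le b_{ij}\le s_{ij}t_{ij}^2$. With $w_i=\rho_i^{3/2}$ this gives $b_{ij}w_iw_j\le\sqrt2\,s_{ij}g_{ij}^2/c_{ij}$. Define
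$$L=\sum_iK_{ii}\rho_i^3,\qquad F=\sum_{i\ne j}b_{ij}w_iw_j.$$
Then (9) implies
$$L+\frac F{\sqrt2}\le\frac{2E}{k-1}.\tag{10}$$

*Step 3: single points.* On the $(k-1)$-dimensional space $\xi_i^\perp$ define the positive semi-definite form
$$M_i[z]=2\sum_{j\ne i}\frac{s_{ij}}{d_{ij}^2}\langle\xi_j,z\rangle^2,$$
and let $M=\sum_i\rho_i^3\operatorname{tr}M_i$. Moving only point $i$ in (5), and taking the trace, gives
$$K_{ii}\ge-\frac{\operatorname{tr}M_i}{2(k-1)},\qquad\text{so}\qquad L\ge-\frac M{2(k-1)}.\tag{11}$$
Using (6), $\rho_i+\rho_j\le\sqrt2c_{ij}$, and $s_{ij}\le\frac32\delta_{ij}/c_{ij}+b_{ij}$, we also have
$$M=\sum_{i\ne j}s_{ij}(\rho_i+\rho_j)\frac{\omega_{ij}}{d_{ij}^2}\le2\sqrt2\sum_{i\ne j}s_{ij}\frac{\rho_i^2\rho_j^2}{c_{ij}}\le3\sqrt2E+2F.\tag{12}$$
Together, (10)–(12) give $F/\sqrt2\le\bigl((2+3/\sqrt2)E+F\bigr)/(k-1)$. As $k-1\ge100$, it follows that
$$F\le\frac{6E}{k-1},\qquad M\le\frac92E,\qquad L+F\le\frac{4E}{k-1}.$$

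*Step 4: the subspaces.* Let $\mathcal V_i\subset\xi_i^\perp$ be spanned by the eigenvectors of $M_i$ with eigenvalue at most $4\operatorname{tr}M_i/(k-1)$. Its dimension is at least $\frac34(k-1)$. Put
$$\tau_i=K_{ii}+\sum_{j\ne i}b_{ij}\frac{w_j}{w_i}+\frac{4\operatorname{tr}M_i}{k-1},$$
which is non-negative by (11). The second term of (5) is at most $\sum_iM_i[z_i]$, and
$$\sum_{i\ne j}b_{ij}\langle z_i,z_j\rangle\le\sum_{i\ne j}b_{ij}\frac{w_j}{w_i}|z_i|^2.$$
Thus (5) implies (7). Finally, $\sum_i\tau_i\rho_i^3=L+F+4M/(k-1)\le22E/(k-1)$. ∎

### 4.3 The Lower Bound

**Lemma 6.** If subspaces $\mathcal V_i\subset\mathbb R^k$ of dimension at least $\frac34(k-1)$ and numbers $\tau_i\ge0$ satisfy (7), then
$$\frac{k-3}{\sqrt2}\,E\le2(r+1)k\sum_i\tau_i\rho_i^3.$$

The model is a trace argument in the spirit of Hoffman (1970). If a matrix with zero diagonal has $m$ negative eigenvalues, none below $-1$, then its positive eigenvalues sum to at most $m$. The difficulty is that division by $c_{ij}$ may create many negative eigenvalues. We get around this because $1/c_{ij}$ is a complete Pick kernel (Agler and McCarthy (2000)). The proof also borrows the shorted operators of Anderson (1971) and the factorization of Lozanovskii (1969). What we need of these is proved along the way.

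**Proof.** We may suppose that all $\tau_i>0$, by increasing them slightly and passing to the limit.

*Step 1: the kernel.* Let $\Theta$ have elements $\theta_{ij}=\sqrt{2\rho_i\rho_j}/c_{ij}$, so that $\theta_{ii}=1$. With $\eta_i=|a_i|^2+\rho_i^2$ and $v_i=(1-\eta_i,\,2a_i)/(1+\eta_i)$ we have$$c_{ij}^2=\tfrac12(1+\eta_i)(1+\eta_j)\bigl(1-\langle v_i,v_j\rangle\bigr),\qquad|v_i|<1.$$
The power series of $1-\sqrt{1-x}$ has non-negative coefficients. So the matrix $\Xi$ with elements $1-\sqrt{1-\langle v_i,v_j\rangle}$ is positive semi-definite, with $|\Xi_{ij}|<1$. For suitable $\phi_i>0$,
$$\theta_{ij}=\frac{\phi_i\phi_j}{1-\Xi_{ij}}.\tag{13}$$
By the geometric series, $\Theta$ is positive semi-definite as well.

From now on we work with symmetric operators on $\mathcal H=\bigoplus_i\mathcal V_i$, regarded as block matrices, with the trace inner product.

*Step 2: a correction of low rank.* We claim that for every $R\succeq0$ and every subspace $\mathcal Y\subset\mathcal H$ there is an $H\succeq0$, of rank at most $\dim\mathcal Y$, such that
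$$Q=\Theta\circ(R-H)\quad\text{satisfies}\quad Q\succeq0,\qquad Q\mathcal Y=0.\tag{14}$$

Let $\Phi$ multiply block $i$ by $\phi_i$. For $C\succeq0$ let $\mathcal S(C)=C^{1/2}(I-P)C^{1/2}$, where $P$ is the orthogonal projector on $C^{1/2}\Phi\mathcal Y$. Its quadratic form is $z\mapsto\min_{y\in\Phi\mathcal Y}(z+y)'C(z+y)$. Hence $\mathcal S$ is monotone, $\mathcal S(C)$ annihilates $\Phi\mathcal Y$, and $C-\mathcal S(C)$ is positive semi-definite of rank at most $\dim\mathcal Y$.

Define $C_0=0$ and $C_{l+1}=\mathcal S(R+\Xi\circ C_l)$. By induction this sequence increases, and it is bounded above by $\sum_{j\ge0}\Xi^{\circ j}\circ R$. Let $C$ be its limit. Then
$$H=R+\Xi\circ C-C=\lim_{l\to\infty}\,(R+\Xi\circ C_l-C_{l+1})$$
is positive semi-definite of rank at most $\dim\mathcal Y$. By (13), $\Theta\circ(R-H)=\Phi C\Phi$, which proves (14).

*Step 3: a diagonal scaling.* Let $\mathcal C$ be the set of non-negative vectors $\pi$ for which the matrix $\{\theta_{ij}\sqrt{\pi_i\pi_j}\}$ has no eigenvalue above one. Equivalently, $\Theta^{1/2}\operatorname{diag}(\pi)\Theta^{1/2}\preceq I$. This set is convex, and it is compact because $\pi_i\le1$.

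Let $\hat\pi>0$ maximize $\sum_i\tau_i\rho_i^3\log\pi_i$ over $\mathcal C$, and put $q_i=\rho_i^3/\hat\pi_i$. The first-order condition for this maximum is
$$\sum_i\tau_iq_i\pi_i\le\sum_i\tau_i\rho_i^3\qquad\text{for all }\pi\in\mathcal C.\tag{15}$$

Let $\Lambda$ multiply block $i$ by $q_i$. Suppose $h\in\mathcal H$ satisfies $\Theta\circ hh'\preceq\Lambda$. Evaluating both sides on vectors whose block $i$ is a multiple of $h_i$ shows that $\pi_i=|h_i|^2/q_i$ defines a point of $\mathcal C$. By (15),
$$\Theta\circ hh'\preceq\Lambda\quad\Longrightarrow\quad\sum_i\tau_i|h_i|^2\le\sum_i\tau_i\rho_i^3.\tag{16}$$

*Step 4: using the index.* Let $N$ be the operator on $\mathcal H$ with quadratic form
$$\sum_{i,j}\frac{\delta_{ij}}{\sqrt{2\rho_i\rho_j}}\langle z_i,z_j\rangle.$$
Since $\Delta$ has at most $r+1$ negative eigenvalues, $N$ has at most $(r+1)k$. Let $\mathcal Y$ be the span of the corresponding eigenvectors.

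The operator $S=\Theta\circ N$ has zero diagonal blocks and quadratic form $\sum_{i\ne j}(\delta_{ij}/c_{ij})\langle z_i,z_j\rangle$. Let
$$\mu=\max\{\langle S,G\rangle:0\preceq G\preceq\Lambda\}.$$
Take a maximizer $G$, and apply (14) with $R=\Lambda-G$. The range of $Q$ is orthogonal to $\mathcal Y$, so
$$0\le\langle N,Q\rangle=\langle S,\Lambda-G-H\rangle=-\mu-\langle S,H\rangle.\tag{17}$$
Moreover, $Q\succeq0$ and $\Theta\circ G\succeq0$ give
$$\Theta\circ H\preceq\Theta\circ\Lambda=\Lambda.\tag{18}$$

Write $H$ as a sum of at most $(r+1)k$ terms $hh'$. By (18), each of them satisfies the hypothesis of (16). Apply (7) to each $h$ and add. With $T=\{t_{ij}\}$ the result is
$$-\langle S,H\rangle\le\frac12\langle S,T\circ H\rangle+(r+1)k\sum_i\tau_i\rho_i^3.\tag{19}$$

Now $t_{ij}=(\gamma_{ij}\theta_{ij})\theta_{ij}$, and $\{\gamma_{ij}\theta_{ij}\}$ is positive semi-definite with unit diagonal. Multiplying (18) elementwise by this matrix shows that $0\preceq T\circ H\preceq\Lambda$. Therefore $\langle S,T\circ H\rangle\le\mu$, and (17) and (19) yield
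$$\mu\le2(r+1)k\sum_i\tau_i\rho_i^3.$$

*Step 5: a lower bound for $\mu$.* Let $G_0$ have quadratic form $\sum_{i,j}\theta_{ij}(\rho_i\rho_j)^{3/2}\langle z_i,z_j\rangle$. Because $\hat\pi\in\mathcal C$, we have $0\preceq G_0\preceq\Lambda$. If $P_i$ is the orthogonal projector of $\mathbb R^k$ on $\mathcal V_i$, then
$$\operatorname{tr}P_iP_j\ge\dim\mathcal V_i+\dim\mathcal V_j-k\ge\frac{k-3}2.$$
Consequently
$$\mu\ge\langle S,G_0\rangle=\sqrt2\sum_{i\ne j}\delta_{ij}\frac{\rho_i^2\rho_j^2}{c_{ij}^2}\operatorname{tr}P_iP_j\ge\frac{k-3}{\sqrt2}\,E.\qquad∎$$

### 4.4 The Rank

Lemmas 5 and 6 give
$$k-4<\frac{(k-1)(k-3)}k\le44\sqrt2\,(r+1)<63(r+1).$$
Thus $p=k+r<64r+67\le66(r+1)$. This proves Proposition 4, and with it Theorem 1.

## 5 Global Convergence of SMACOF

We now prove the first two parts of Theorem 2. Convergence follows the Łojasiewicz argument of Absil, Mahony, and Andrews (2005), and smooth saddle points are handled as in Lee et al. (2019). Extra care is needed because $\mathcal D\Gamma$ is always singular and $\Gamma$ is discontinuous where points coincide.

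### 5.1 Normalized Iterations

The Guttman transform is unchanged by translating $X$ or multiplying it by a positive number. We therefore study $\hat\Gamma=\Gamma/\|\Gamma\|$ on the unit sphere of centered configurations, in the Frobenius norm. Let $\Omega$ consist of the regular configurations of rank at least two on this sphere. It is open and has full measure.

At a regular $X$ the derivative $\mathcal D\Gamma(X)$ is symmetric, with
$$\langle Z,\mathcal D\Gamma(X)Z\rangle=\frac1n\sum_{i<j}\frac{\delta_{ij}}{d_{ij}^3}\,\bigl|(x_i-x_j)\wedge(z_i-z_j)\bigr|^2.\tag{20}$$

If $X$ has rank at least two, regular or not, then the wedge products all vanish only if the centered $Z$ is a multiple of $X$. To see this, take three non-collinear points. Subtract a multiple of $X$ and a translation, so that $Z$ vanishes at two of them. At the third, $z_i$ is parallel to two independent vectors and so is zero. The same argument then applies at every other point.

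On $\Omega$, therefore, $\mathcal D\Gamma(X)$ is positive definite on $X^\perp$. The Jacobian of $\hat\Gamma$ is
$$\det\bigl(\mathcal D\Gamma(X)|_{X^\perp}\bigr)\cdot\frac{\langle X,\Gamma(X)\rangle}{\|\Gamma(X)\|^{(n-1)p}}.\tag{21}$$
The second factor is bounded away from zero, because $\Gamma$ is bounded and $\langle X,\Gamma(X)\rangle=\frac1n\sum_{i<j}\delta_{ij}d_{ij}$. Thus $\hat\Gamma$ is a local diffeomorphism on $\Omega$, and preimages of null sets are null. In particular almost every orbit stays in $\Omega$. We consider only such orbits.

The map $\hat\Gamma$ is also injective on $\Omega$. By Cauchy–Schwarz, $\langle\Gamma(Y),X\rangle\le\langle\Gamma(X),X\rangle$, with equality only if all directions $u_{ij}$ of $X$ and $Y$ agree. If $\Gamma(X)=\lambda\Gamma(Y)$ with $\lambda>0$, this inequality, used in both orders, forces $\lambda=1$ and equality. The wedge argument then gives $X=Y$.

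### 5.2 The Sequence Converges

For an array $U$ of unit vectors $u_{ij}=-u_{ji}$, let $\mathcal A(U)$ have rows $\frac1n\sum_{j\ne i}\delta_{ij}u_{ij}$. The function $F(U)=\frac12\|\mathcal A(U)\|^2$ is analytic on a compact product of spheres.

Let $U^{(m)}$ be the directions of the iterate $X^{(m)}$, so that $X^{(m+1)}=\mathcal A(U^{(m)})$. Put $\ell_m=\|X^{(m+1)}-X^{(m)}\|$. Cauchy–Schwarz gives $\langle X^{(m+2)},X^{(m+1)}\rangle\ge\|X^{(m+1)}\|^2$, and hence
$$F(U^{(m+1)})-F(U^{(m)})\ge\tfrac12\ell_{m+1}^2.$$
Component $ij$ of the gradient of $F$ at $U^{(m)}$ is $\delta_{ij}/n$ times the part of $x_i^{(m+1)}-x_j^{(m+1)}$ orthogonal to $x_i^{(m)}-x_j^{(m)}$. So the gradient is $O(\ell_m)$.

Let $F_\infty$ be the limit of the increasing values $F(U^{(m)})$, and let $\epsilon_m=F_\infty-F(U^{(m)})$. If some $\epsilon_m$ is zero, the iterates are eventually constant.

Otherwise we use the inequality of Łojasiewicz (1963). On a compact analytic manifold it provides $0<\vartheta<1$ and $C$ such that $|F-F_\infty|^\vartheta\le C\|\operatorname{grad}F\|$ wherever $F$ is close enough to $F_\infty$. For large $m$ and some $c>0$, concavity then gives
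$$\epsilon_m^{1-\vartheta}-\epsilon_{m+1}^{1-\vartheta}\ge c\,\ell_{m+1}^2/\ell_m\ge c\,(2\ell_{m+1}-\ell_m).$$
Summing shows that $\sum\ell_m<\infty$. So $X^{(m)}$ has a limit $X_\infty$, which is nonzero because $F_\infty>0$.

### 5.3 The Limit

A regular limit is a fixed point of $\Gamma$. If it is stable, Theorem 1 applies. Three other cases remain.

**Regular but not stable.** On centered configurations $\mathcal D\Gamma=I-\frac1n\mathcal D^2\sigma$. At the normalized limit, the derivative of $\hat\Gamma$ is the restriction of $\mathcal D\Gamma(X_\infty)$ to $X_\infty^\perp$. It is positive semi-definite and has an eigenvalue above one.

In a chart, split differences of points as $z=z_++z_-$, according to the eigenvalues above one and those at most one. In a sufficiently small neighborhood, the condition $|z_+|\ge|z_-|$ is preserved by $\hat\Gamma$ and makes $|z_+|$ grow by a fixed factor. Two distinct points whose orbits stay in the neighborhood must therefore satisfy $|z_+|<|z_-|$. Such points lie on a Lipschitz graph of positive codimension, which is a null set.

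Countably many of these neighborhoods cover all unstable regular fixed points. Taking preimages shows that almost no orbit converges to one.

**Not regular, and of rank at least two.** Fix $\eta>0$, and consider the part of $\Omega$ where the second singular value is at least $\eta$. The form (20) dominates a constant multiple of $\sum_{i<j}|(x_i-x_j)\wedge(z_i-z_j)|^2$. By compactness and the wedge argument, its eigenvalues on $X^\perp$ are bounded away from zero. Its trace, $\frac2n(p-1)\sum_{i<j}s_{ij}$, tends to infinity as $\min d_{ij}\to0$.

Hence there is an $\eta'>0$ such that (21) is at least two on the subset where also $\min d_{ij}\le\eta'$. Let $\mathcal N_\eta$ be the set of points whose orbits never leave that subset. Then $\hat\Gamma$ maps $\mathcal N_\eta$ injectively into itself and at least doubles its volume, so $\mathcal N_\eta$ is null. Every orbit with a limit of this type enters $\mathcal N_\eta$ for some rational $\eta$.

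**Not regular, and of rank one.** Suppose the rows of $X_\infty$ are multiples of the unit vector $v_0$, and let $v\perp v_0$. If $\langle u_{ij}^{(m)},v\rangle>0$, let $\mathcal I$ be the set of $l$ with $\langle x_l^{(m)},v\rangle\ge\langle x_i^{(m)},v\rangle$. Then
$$\delta_{ij}\langle u_{ij}^{(m)},v\rangle\le\sum_{l\in\mathcal I,\;l'\notin\mathcal I}\delta_{ll'}\langle u_{ll'}^{(m)},v\rangle=n\sum_{l\in\mathcal I}\langle x_l^{(m+1)},v\rangle\longrightarrow0.$$
Along a subsequence, therefore, $u_{ij}^{(m)}\to\varepsilon_{ij}v_0$ with $\varepsilon_{ij}=-\varepsilon_{ji}=\pm1$. Row $i$ of $X_\infty$ is $\frac1n\sum_l\varepsilon_{il}\delta_{il}v_0$. Two such rows cannot be equal if $\Delta$ is tie-free.

This proves parts 1 and 2 of Theorem 2.

## 6 Local Convergence of SMACOF

Suppose $X_\star$ has rank $r$, and write it as $[X_1\mid0]\in\mathbb R^{n\times p}$, with $X_1$ of size $n\times r$. Both terms of (2) are non-negative there.

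If both vanish at a centered $Z$, then part 3 of Proposition 3 gives $Z=X_1[M_1\mid M_2]$. The vanishing of the second term gives $X_1(M_1+M_1')X_1'=0$, so $M_1$ is antisymmetric. Thus $Z$ is tangent to the compact manifold $\mathcal O$ of rotations of $X_\star$.

It follows that the unit eigenvalues of $\mathcal D\Gamma(X_\star)$ are exactly the rotational ones. All others lie in $[0,\kappa]$, where $\kappa<1$ is the largest of them. Linearizing $\Gamma$ at the nearest point of $\mathcal O$ gives
$$\operatorname{dist}(X^{(m+1)},\mathcal O)\le(\kappa+o(1))\operatorname{dist}(X^{(m)},\mathcal O),\qquad\ell_m=O\bigl(\operatorname{dist}(X^{(m)},\mathcal O)\bigr).$$
Summing the steps, we obtain $\limsup\|X^{(m)}-X_\infty\|^{1/m}\le\kappa$. This proves part 3. The number $\kappa$ is the convergence factor of De Leeuw (2024a), computed in $p$ dimensions.

## 7 Examples

### 7.1 Powers of Distances

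Let $y_1,\dots,y_n$ be distinct points in $\mathbb R^q$, and let $\delta_{ij}=|y_i-y_j|^\alpha$ with $2\le\alpha\le4$. It is classical that the index is then at most $q$ (compare Micchelli (1986)). For $2<\alpha<4$ there is a $C_\alpha>0$ with
$$x^{\alpha/2}=C_\alpha\int_0^\infty(e^{-ux}-1+ux)\,u^{-1-\alpha/2}\,du.$$
Gaussian kernels are positive definite, so $g'\Delta g>0$ for every $g\ne0$ with $\sum g_i=0$ and $\sum g_iy_i=0$. The index bound at $\alpha=2$ and $\alpha=4$ follows by continuity. Because the inequality is strict inside the interval, it also holds on an open set of matrices around $\Delta$.

These dissimilarities are tie-free for almost all $y$. Indeed, each tie equation is analytic on the set of distinct points. It is nowhere an identity, because mixed derivatives in $y_i$ and $y_j$ annihilate its right side but not its left.

Thus the best configuration for cubed planar distances, over all dimensionalities, is always planar. For almost all point sets, SMACOF in 198 dimensions finds it from almost every start, whatever $n$ is. This is an idealized version of the Ekman example. We have not computed the index of Ekman's observed matrix.

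### 7.2 Divergences

Take distinct members of a $q$-parameter exponential family, with natural parameters $\theta_i$ and mean parameters $\mu_i$. Their symmetrized Kullback–Leibler divergences are $\delta_{ij}=\langle\theta_i-\theta_j,\mu_i-\mu_j\rangle$. For centered $g$,
$$g'\Delta g=-2\Bigl\langle\sum_i g_i\theta_i,\sum_i g_i\mu_i\Bigr\rangle.$$
This vanishes on a subspace of codimension at most $q$, so the index is at most $q$.

### 7.3 Euclidean Distances

By Schoenberg's theorem, untransformed distances between distinct points have index $n-1$, and our theorems say nothing new about them. The regular simplex has both index and Gower rank $n-1$. So the bound in the first part of Theorem 1 is sharp, and the dimension in the second part is optimal up to a constant factor.

## 8 Conclusion

If the doubly centered dissimilarities have index $r$, then rMDS has the same solution as the convex full-dimensional problem. For tie-free data this solution can be found by running ordinary SMACOF from a random start in $66(r+1)$ dimensions and rotating to principal components. With probability one, all components after the first $r$ tend to zero.

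We have not tried to optimize the constant, and we do not know whether $r+1$ dimensions suffice. General weights, the powers $1<\alpha<2$, and the removal of the tie-free condition also remain open.
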